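# A law of demand for arrival games at balanced two-stage queueing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several classes of non-atomic customers choose when to arrive at a network of first-come-first-served queues that opens at time zero. Each class has a fixed route and a cost linear in waiting and departure times. Bandyopadhyay and Juneja solved two such networks, with two queues and two classes, by enumerating regimes. We treat two-stage networks of any size under a balance condition on preferences. The condition holds if routes never merge, if preferences are equal, or if the classes that visit two queues form a forest.

For these networks we prove a law of demand: suitably weighted equilibrium costs are a monotone function of the class sizes. Hence waiting times are unique, and the equilibrium arrival profiles form a convex set. For star networks with a common entrance, or with a common exit and one class per feeder queue, we compute an exact equilibrium in polynomial time, although $n$ classes can produce $n!$ regimes. With three stages, uniqueness of costs fails even for a common entrance and routes that never merge. We also prove, for all two-stage networks, that limit points of equilibria of the finite stochastic games are fluid equilibria. This confirms a conjecture of Bandyopadhyay and Juneja.

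## 1 Introduction

**Motivation:** Customers of a facility with a known opening time trade early service against a long wait. At a single fluid queue with linear costs, the classes arrive one after another, ordered by their aversion to waiting [14]. Bandyopadhyay and Juneja [4] asked how much of this simplicity remains when classes take different routes.

They solved two systems. In the Heterogeneous Departure System (HDS), two classes enter queue 1 and one of them continues to queue 2. In the Heterogeneous Arrival System (HAS), one class visits both queues and the other enters at queue 2. With unequal preferences the equilibrium is unique, and it has four regimes in HDS and eight in HAS. With equal preferences there can be a convex set of equilibria. Their paper raises three questions:

- Does uniqueness persist in larger networks?
- Does the growing number of regimes make the equilibrium prohibitively hard to find?
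- Is the fluid equilibrium the limit of equilibria of finite stochastic games?

**Problem description:** We keep the model of [4] and allow any number of queues and classes. Our positive results concern *two-stage* networks, in which a route consists of a first-stage queue, a second-stage queue, or one of each in that order. Most of them also need the network to be *balanced* (Definition 2.1). HDS and HAS are balanced for all parameter values.

**Brief overview of results:**

**1)** In a balanced two-stage network there are positive weights $w_i$ such that any two equilibria, with class sizes $\Lambda,\tilde\Lambda$ and costs $c,\tilde c$, satisfy
$$\sum_i w_i\,(c_i-\tilde c_i)(\Lambda_i-\tilde\Lambda_i)\ge 0 .$$
Equality forces all waiting times to agree (Theorem 3.1). So costs are unique and the set of equilibria is convex. It is a single point unless the preferences satisfy a multiplicative relation (Theorem 3.2).

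**2)** For two families of star networks that contain HDS and HAS, an exact equilibrium can be computed in polynomial time (Theorem 4.1). The number of regimes in these families can be factorial (Proposition 4.2).

**3)** If all routes start at one queue and have length at most two, costs are unique for all parameters. This fails for length three, even on a tree (Theorem 5.1).

**4)** In every two-stage network, equilibria of the finite stochastic games approach the set of fluid equilibria (Theorem 2.3).

The law of demand rests on two changes of variables. First, we index a customer by the time at which she passes between the stages. In this clock, a first-stage wait is the price of a capacity constraint, and a second-stage wait is a monotone function of the flow. Second, we replace a second-stage queue whose customers have different preferences by nested virtual queues. This keeps the equilibrium conditions valid and lets one set of weights serve both stages.

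**Related literature:** Arrival games go back to Glazer and Hassin [10] and, in transportation, to Vickrey [24]; see the survey [12]. Heterogeneous customers at one queue are treated in [5, 14, 18], and the single-queue fluid limit is due to Juneja and Shimkin [15]. Honnappa and Jain [13] solve networks in which routes are not specific to a class. Networks with two or three bottlenecks are solved case by case in [3, 17] and in [4], which is the closest work.

For corridors of many bottlenecks with one origin or one destination, Akamatsu, Wada and Hayashi [1] give a complementarity formulation with existence and uniqueness results. Closed forms under conditions on the schedule cost appear in [8] and, for heterogeneous commuters, in [22]. These papers index customers by their time at the common end of the corridor. Our clock is a variant of that device.

Several other ingredients are known. Delay at one bottleneck is a monotone function of its inflow [19, 23], whereas route costs in a network need not be monotone [20]. Delay at one bottleneck can also be read as a capacity price [2]. Weighted monotonicity as a route to uniqueness is due to Rosen [21]. Our nested queues resemble the nested sets of classes in scheduling conservation laws [7], and the phase-by-phase construction in Section 4 is in the spirit of [16].

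**Outline of the paper:** Section 2 sets up the model and states the limit theorem. Section 3 proves the law of demand, Section 4 gives the algorithm, and Section 5 gives the three-stage example. Section 6 concludes. The appendix contains the proofs of existence and of the limit theorem.

## 2 Preliminaries

### 2.1 Fluid Model

Each queue $q$ serves at rate $\mu_q>0$ from time zero, in order of arrival. Class $i\in\{1,\dots,n\}$ has a size $\Lambda_i$, a route and a preference $\gamma_i\in(0,1)$. Sizes are positive unless stated otherwise, and all our networks are feedforward.

An *arrival profile* $F=(F_i)$ consists of continuous nondecreasing functions with $F_i(-\infty)=0$ and $F_i(\infty)=\Lambda_i$. Jumps are excluded, as in [4]. We identify a nondecreasing function with its measure and write $\mathcal S(\cdot)$ for the support. A dot denotes a derivative.

A network is *two-stage* if its queues split into first-stage queues $a$ and second-stage queues $b$ so that every route has the form $(a)$, $(b)$ or $(a,b)$. A second-stage queue is *dedicated* if all classes that use it have the same route $(a,b)$. Otherwise it is *shared*.

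**Definition 2.1.** A two-stage network is *balanced* if there are positive numbers $\alpha_a,\beta_b$ such that $\gamma_i=\alpha_a/\beta_b$ whenever class $i$ has route $(a,b)$ with $b$ shared. The *weight* of class $i$ is $w_i=\alpha_a/\gamma_i$ if its route starts at a first-stage queue $a$, and $w_i=\beta_b$ if its route is $(b)$.

Each of the following conditions implies balance.

- **(B1)** Every second-stage queue is dedicated. Preferences and numbers of classes are arbitrary.
- **(B2)** All classes that visit two queues have the same preference. The routing is arbitrary.
- **(B3)** The multigraph with one edge $ab$ for each class with route $(a,b)$ is a forest. Preferences are arbitrary, since the equations $\gamma_i=\alpha_a/\beta_b$ can be solved outward from a root of each tree.

### 2.2 Waiting and Departure Times

Suppose a queue of rate $\mu$ has continuous cumulative input $A$. A customer who joins it at time $t$ leaves at
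$$\tau(t)=\frac{A(t)}{\mu}+\sup_{u\le t}\Big(u-\frac{A(u)}\mu\Big)^+=\sup_{u\le t}\Big\{u^++\frac{A(t)-A(u)}{\mu}\Big\}. \tag{1}$$

We use Skorokhod's reflection lemma [6, Chapter 6] in the following form. Let $h$ and $B$ be continuous and nondecreasing, with $h(-\infty)\le0=B(-\infty)$. Then $z(t)=B(t)/\mu+\sup_{u\le t}(h(u)-B(u)/\mu)^+$ is the only continuous function such that
$$z\ge h,\qquad U:=\mu z-B\ \text{ is nondecreasing from }0,\qquad U\text{ increases only where }z=h. \tag{2}$$
With $h(t)=t$ and $B=A$, this characterizes $\tau$, and $U$ is the unused service.

The output of a class is the image of its input under $\tau$. The image of $\mu\,d\tau$ is $\mu\,ds$ on $[0,\infty)$, so
$$\text{total output}+\text{image of }dU=\mu\,ds\quad\text{on }[0,\infty). \tag{3}$$
In particular, the cumulative output of a class is $\mu$-Lipschitz. Its value at $\tau(t)$ equals the cumulative input of that class at $t$.

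Write $\tau_q$ for the function (1) at queue $q$, and $T_i$ for the composition of these functions along the route of class $i$. If $q$ is the last queue on that route, then
$$F_i(t')-F_i(t)\le\mu_q\,\big(T_i(t')-T_i(t)\big)\qquad(t\le t'). \tag{4}$$

When all routes are paths from the root of a tree, (2) can be applied in terms of the time of entry to the network. Take $h(t)$ to be the time of reaching $q$, and $B$ to be the sum of $F_i$ over the classes that use $q$. Then $z=\tau_q\circ h$ is the time of leaving $q$.

### 2.3 Solution Concept

A class $i$ customer who arrives at $t$ pays $\gamma_i$ per unit of waiting time and $1-\gamma_i$ per unit of departure time. Her cost is
$$C_i(t)=T_i(t)-\gamma_it .$$
A pair $(F,c)$ is an *equilibrium* if, for every $i$, $C_i\ge c_i$ on $\mathbb R$ with equality on $\mathcal S(F_i)$. We then call $F$ an *equilibrium arrival profile* (EAP). When a size $\Lambda_i=0$ is allowed, $c_i$ is any lower bound on $C_i$.

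Since $C_i(t)\ge\min(\gamma_i,1-\gamma_i)|t|$, an EAP has compact supports. Applying (4) to points of $\mathcal S(F_i)$ shows that $F_i$ is Lipschitz. Hence every $\tau_q$ is Lipschitz.

**Lemma 2.2.** *Every two-stage network has an EAP.*

The proof is a standard fixed point argument, given in Appendix A.

### 2.4 Relation between finite and fluid games

The $N$-th finite game has $N_i$ customers of class $i$, where $N_i/N\to\Lambda_i$. Service times at queue $q$ are independent exponentials with mean $1/\mu_q$, and ties are broken by a uniformly random ordering of the customers. We divide all times by $N$.

Each customer independently draws her arrival time from a distribution of her choice. A class $i$ customer minimizes the expectation of her departure time minus $\gamma_i$ times her arrival time. Let $F_i^N$ be $1/N$ times the sum of the distributions chosen in class $i$. In an *$\varepsilon$-equilibrium*, no customer can gain more than $\varepsilon$ by deviating.

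**Theorem 2.3.** *Consider a two-stage network, and $\varepsilon_N$-equilibria of its finite games with $\varepsilon_N\to0$. Every subsequence of $(F^N)$ has a further subsequence that converges uniformly to an EAP. If the network is balanced, the expected costs of class $i$ customers converge, uniformly over customers, to the unique fluid equilibrium cost $c_i$.*

If the EAP is unique, the whole sequence converges to it. For HDS and HAS, with $\varepsilon_N=0$, this is the convergence conjectured in [4, Section 2.4]. That conjecture presupposes exact equilibria of the finite games, and we do not prove that they exist. The proof in Appendix B does show that $\varepsilon_N$-equilibria with $\varepsilon_N\to0$ exist.

## 3 Balanced Two-Stage Systems

**Theorem 3.1 (Law of demand).** *Let $(F,c)$ and $(\tilde F,\tilde c)$ be equilibria of a balanced two-stage network, with sizes $\Lambda,\tilde\Lambda\in[0,\infty)^n$. Then*
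$$\sum_iw_i\,(c_i-\tilde c_i)(\Lambda_i-\tilde\Lambda_i)\ge0 .$$
*If equality holds, then $\tau_q=\tilde\tau_q$ for every queue $q$.*

**Theorem 3.2.** *Fix a balanced two-stage network and positive sizes.*

1. *All EAPs have the same functions $\tau_q$ and the same costs.*
2. *The set of EAPs is nonempty and convex.*
3. *The EAP is unique if $\prod_i\gamma_i^{\epsilon_i}\ne1$ for every nonzero $\epsilon\in\{-1,0,1\}^n$.*

Under (B1) or (B3), part 3 covers all preferences outside finitely many hypersurfaces. For HDS and HAS its condition is $\gamma_1\ne\gamma_2$, so it recovers the uniqueness statements of [4] for unequal preferences.

**Structural properties of an EAP.** Fix an equilibrium $(F,c)$. The *transfer time* of a customer is the time at which she leaves the first stage. If her route is $(b)$, it is her arrival time. Let $m_i(s)$ be the class $i$ mass with transfer time at most $s$. For a first-stage queue $a$, let $M_a$ be the sum of $m_i$ over its classes, and put
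$$y_a(s)=\max\{t:\tau_a(t)\le s\}\qquad(s\ge0).$$
Then $\tau_a(y_a(s))=s$ and $y_a(s)\le s$. In particular, $y_a$ is strictly increasing.

If class $i$ starts at $a$, put $Y_i=y_a$ and $D_i=[0,\infty)$. Otherwise put $Y_i(s)=s$ and $D_i=\mathbb R$. If class $i$ ends at a second-stage queue $b$, put $X_i=\tau_b$. Otherwise put $X_i(s)=s$. Thus $Y_i(s)$ and $X_i(s)$ are the entry and exit times that go with transfer time $s$.

**Lemma 3.3 (Transfer clock).** *For every class $i$,*
$$X_i(s)-\gamma_iY_i(s)\ge c_i\ \text{ on }D_i,\quad\text{with equality on }\mathcal S(m_i). \tag{5}$$
*Each $y_a$ is Lipschitz. Also $\dot M_a\le\mu_a$, with equality almost everywhere on $\{y_a(s)<s\}$.*

*Proof.* The left side of (5) is $C_i(Y_i(s))$, which gives the inequality. For a route $(b)$, the equality is the definition of equilibrium.

Suppose class $i$ starts at $a$. Every $s\in\mathcal S(m_i)$ equals $\tau_a(t)$ for some $t\in\mathcal S(F_i)$. Arriving at $y_a(s)\ge t$ gives the same departure time, so optimality of $t$ forces $y_a(s)=t$. This gives the equality.

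The image of $dU_a$ is supported on $\{s:\tau_a(s)=s\}$, where $y_a(s)=s$. So (3) gives the claim about $\dot M_a$. It also shows that every $s\ge0$ either satisfies $y_a(s)=s$ or lies in $\mathcal S(m_i)$ for a class $i$ that uses $a$. Therefore
$$y_a(s)=\min\Big\{s,\ \min_{i\text{ uses }a}\frac{X_i(s)-c_i}{\gamma_i}\Big\},$$
which is Lipschitz. ∎

We now replace the second-stage queues by *layers*. A layer $e$ of queue $b$ is a virtual queue with rate $\mu_e=\mu_b$, a set of classes $I_e$ and a weight $\lambda_e>0$.

- A shared queue $b$ has one layer. It contains all classes that use $b$, and its weight is $\beta_b$.
- Let $b$ be dedicated and fed by $a$, and let $\theta_1<\dots<\theta_K$ be the distinct preferences of its classes. Then $b$ has layers $k=1,\dots,K$, where
$$I_k=\{i\text{ using }b:\gamma_i\le\theta_k\},\qquad\lambda_k=\alpha_a\Big(\frac1{\theta_k}-\frac1{\theta_{k+1}}\Big),\qquad\frac1{\theta_{K+1}}:=0 .$$

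In both cases, the weights of the layers that contain class $i$ sum to $w_i$. Let $Z_e$ be the function (1) for the input $M_e=\sum_{i\in I_e}m_i$. The largest layer of $b$ has $Z_e=\tau_b$.

Call the layers and the first-stage queues *resources*, and put $\lambda_a=\alpha_a$. Define the wait $p$ and the spare capacity $u$ of a resource by
$$\begin{aligned}p_a&=s-y_a(s), & u_a&=\mu_a-\dot M_a && (\text{first-stage queue},\ s\ge0),\\ p_e&=Z_e(s)-s, & u_e&=\mu_e(1+\dot p_e)-\dot M_e && (\text{layer},\ s\in\mathbb R).\end{aligned} \tag{6}$$
By Lemma 3.3 and (2), every resource satisfies $p\ge0$, $u\ge0$ and $pu=0$ almost everywhere. Let $E_i$ be the set of resources used by class $i$.

**Lemma 3.4 (Layered costs).** *The function*
$$r_i(s)=w_i(1-\gamma_i)s+\sum_{e\in E_i}\lambda_ep_e(s)-w_ic_i \tag{7}$$
*is nonnegative on $D_i$ and vanishes on $\mathcal S(m_i)$.*

*Proof.* If class $i$ uses no dedicated queue, balance gives $r_i=w_i(X_i-\gamma_iY_i-c_i)$, and (5) applies.

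Now let class $i$ have route $(a,b)$ with $b$ dedicated, and let $\gamma_i=\theta_h$. Dividing by $\alpha_a$, we may take $\alpha_a=1$. With $y=y_a$,
$$r_i(s)=\sum_{k\ge h}\lambda_kZ_k(s)-y(s)-c_i/\gamma_i .$$

Let $g(t)$ be the maximum of the lines $c_j+\gamma_jt$ over the classes $j$ that use $b$. For $k<K$, let $t_k$ be the unique time at which the maximum over slopes at most $\theta_k$ equals the maximum over larger slopes. Put $t_K=\infty$. Only slopes at most $\theta_k$ attain $g$ before $t_k$, and only larger slopes attain it afterwards. Hence $t_1\le\dots\le t_K$.

By (5), $\tau_b(s)\ge g(y(s))$, and class $j$ transfers at $s$ only if its line attains $g$ at $y(s)$. So classes outside $I_k$ transfer only where $y(s)\ge t_k$. Since $y$ is strictly increasing,
$$Z_k(s)=\tau_b(s)\quad\text{whenever }y(s)\le t_k. \tag{8}$$
If $s\in\mathcal S(m_i)$, then $y(s)\le t_h$. So (8) applies to every $k\ge h$, and (5) gives $r_i(s)=0$.

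For general $s\ge0$ we claim that $Z_k(s)\ge g(\min(y(s),t_k))$.

- If $y(s)\le t_k$, this follows from (8).
- If $y(0)\le t_k<y(s)$, apply (8) at the point where $y=t_k$, and use that $Z_k$ is nondecreasing.
- If $t_k<y(0)$, then $Z_k(s)\ge0=\tau_b(0)\ge g(y(0))\ge g(t_k)$.

Therefore $r_i(s)\ge\phi(y(s))-c_i/\gamma_i$, where
$$\phi(t)=\sum_{k\ge h}\lambda_k\,g(\min(t,t_k))-t .$$
On an open interval where $g$ has slope $\theta_l$, we have $t<t_k$ exactly when $k\ge l$. There the slope of $\phi$ is $\theta_l/\theta_{\max(h,l)}-1$. This is negative for $l<h$ and zero for $l\ge h$.

So $\phi$ attains its minimum at $t^*=t_h$ if $h<K$, and at any sufficiently large $t^*$ if $h=K$. In both cases $\phi(t^*)=g(t^*)/\gamma_i-t^*\ge c_i/\gamma_i$. ∎

**Proof of Theorem 3.1.** Write $\delta$ for the difference between the two equilibria. By (7),
$$w_i\,\delta c_i=\sum_{e\in E_i}\lambda_e\,\delta p_e(s)-\delta r_i(s)\qquad(s\in D_i). \tag{9}$$
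Multiply by $\delta\dot m_i$, integrate over $D_i$ and sum over $i$:
$$\sum_iw_i\,\delta c_i\,\delta\Lambda_i=\sum_e\lambda_e\int\delta p_e\,\delta\dot M_e-\sum_i\int\delta r_i\,\delta\dot m_i .$$

By (6), $\delta\dot M_a=-\delta u_a$ at a first-stage queue, and $\delta\dot M_e=\mu_e\,\delta\dot p_e-\delta u_e$ at a layer. At a layer, $\delta p_e$ is Lipschitz with compact support, so $\int\delta p_e\,\delta\dot p_e=0$. Using $p_eu_e=0$ and $r_i\dot m_i=0$ in each equilibrium, we obtain
$$\sum_iw_i\,\delta c_i\,\delta\Lambda_i=\sum_e\lambda_e\int(p_e\tilde u_e+\tilde p_eu_e)+\sum_i\int(r_i\dot{\tilde m}_i+\tilde r_i\dot m_i). \tag{10}$$
Every term on the right is nonnegative. This proves the inequality.

Suppose that (10) is zero. Then, almost everywhere, both $r_i$ and $\tilde r_i$ vanish where $\dot m_i+\dot{\tilde m}_i>0$. Likewise, both $p_e$ and $\tilde p_e$ vanish where $u_e+\tilde u_e>0$. A Lipschitz function has derivative zero almost everywhere on its zero set. Hence
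$$\delta\dot r_i\,\delta\dot m_i=0\quad\text{and}\quad\delta\dot p_e\,\delta u_e=0\qquad\text{almost everywhere.}$$
Differentiate (9), multiply by $\delta\dot m_i$ and sum over $i$. For $s<0$, omit the first-stage queues and their classes, which have no flow there. We get
$$0=\sum_e\lambda_e\,\delta\dot p_e\,\delta\dot M_e=\sum_{\text{layers }e}\lambda_e\mu_e\,(\delta\dot p_e)^2 .$$
So $\delta p_e=0$ for every layer. In particular $\tau_b=\tilde\tau_b$ for every $b$.

Finally, consider a first-stage queue $a$. At almost every point where $\delta p_a\ne0$ we have $u_a=0$, so $\dot m_i>0$ for some class $i$ that uses $a$. There $\alpha_a\,\delta\dot p_a=\delta\dot r_i=0$. The derivative $\delta\dot p_a$ also vanishes almost everywhere on $\{\delta p_a=0\}$. So $\delta p_a$ is constant, and it is zero for large $s$. Thus $y_a=\tilde y_a$. This determines $\tau_a$, which is zero before $y_a(0)$ and equals $y_a^{-1}$ afterwards. ∎

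**Proof of Theorem 3.2.** Part 1 is Theorem 3.1 with $\tilde\Lambda=\Lambda$.

For part 2, existence is Lemma 2.2. For a fixed $\tau$, conditions (2) are preserved under convex combinations of inputs, and outputs depend linearly on inputs. Applying this to each stage in turn, a convex combination of two EAPs has the same functions $\tau_q$. It therefore has the same cost functions and is an EAP.

For part 3, take two EAPs. The following statements hold for almost every $s$. Call $a$ *full* if $y_a(s)<s$, and call $b$ *full* if $\tau_b(s)>s$. At a full queue, the differences $\delta\dot m_i(s)$ of its classes sum to zero. At any other queue, $\dot y_a(s)=1$ or $\dot\tau_b(s)=1$, respectively. For $s<0$, ignore the first-stage queues and their classes.

Form a multigraph whose vertices are the full queues and one extra vertex $*$. The vertex $*$ stands for all other queues and for a missing stage of a route. Each class with $\delta\dot m_i(s)\ne0$ gives an edge from its first stage to its second. Only $*$ can have degree one. So if there is an edge, there is a cycle, possibly a loop or a pair of parallel edges.

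Label the vertices by $\dot y_a(s)$, $\dot\tau_b(s)$ and $1$. Differentiating (5) gives $\dot X_i=\gamma_i\dot Y_i$ on each edge, and $\dot Y_i>0$ because $\tau_a$ is Lipschitz. So $\gamma_i$ is the ratio of the labels at the two ends of its edge. Multiplying around a cycle gives a forbidden relation. Hence $\delta\dot m_i=0$ almost everywhere, and the two EAPs coincide. ∎

**Remark.** Suppose each group of customers may also choose among several routes. Treat each pair of a group and a route as a class, possibly of size zero, whose $c_i$ is the cost of the group. If the resulting network is balanced and the routes of each group have equal weights, Theorem 3.1 again gives unique waiting times. This covers two-stage networks with a common entrance, and two-stage networks with one common preference.

## 4 Hub Systems

A *hub system* is a network with a distinguished queue $0$, of one of the following two kinds. The other queues are called *satellites*.

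- **Common entrance.** Every route is $(0)$ or $(0,q)$. Any number of classes may share a route.
- **Common exit.** Every route is $(0)$ or $(q,0)$, and each satellite is used by exactly one class.

The first kind contains HDS and is balanced with $w_i=1/\gamma_i$. The second contains HAS and is balanced with $w_i=1$.

**Theorem 4.1.** *For a hub system with rational data, the equilibrium cost vector $c^*$ is rational. The vector $c^*$, and an EAP in which each $F_i$ has $O(n^3)$ linear pieces, can be computed exactly in time polynomial in the bit length of the input.*

**Proposition 4.2.** *For every $n$ there is a common-entrance hub system with $n$ classes in which the map $\Lambda\mapsto c^*$ agrees with $n!$ different linear maps on nonempty open sets.*

**Specification of an equilibrium with given costs.** It is easier to compute sizes from costs than costs from sizes. Fix $c\in\mathbb R^n$ and put $\ell_i(t)=c_i+\gamma_it$. For a satellite $q$, let $g_q$ be the maximum of $\ell_i$ over its classes. Put $d_q=\mu_q\dot g_q$ for a common entrance, and $d_q(t)=\mu_q\mathbf 1\{t\ge0\}$ for a common exit.

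We seek a continuous piecewise linear function $x$, equal to $0$ near $-\infty$, and rates $f_i,u\ge0$ that satisfy the following conditions almost everywhere. Here $x$ will be $\tau_0$, and $f_i$ will be the rate at which class $i$ joins the hub.

- **(H1)** $\mu_0\dot x=u+\sum_if_i$. Also $x\ge t$, and $u=0$ where $x>t$.
- **(H2)** If class $i$ has route $(0)$, then $x\ge\ell_i$, and $f_i=0$ where $x>\ell_i$.
- **(H3)** For each satellite $q$, the rates of its classes sum to at most $d_q$, with equality where $g_q>x$. For each of these classes, $f_i=0$ where $\ell_i<\max(g_q,x)$.

**Lemma 4.3.** *A solution of (H1)–(H3) yields an equilibrium $(F,c)$ with $\tau_0=x$ and sizes $\int f_i$. The rates of any other equilibrium with the same $c$ satisfy (H1)–(H3) with the same $x$.*

*Proof.* By (2), condition (H1) says that $\tau_0=x$. Then (H2) is the equilibrium condition for the classes with route $(0)$.

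For a common entrance, take $\dot F_i=f_i$. By (H3) and (2) with $h=x$, the time of leaving satellite $q$ is $\max(x,g_q)$. The last part of (H3) is then the equilibrium condition.

For a common exit, let class $i$ use satellite $q$. Put $y(s)=\min\{s,(x(s)-c_i)/\gamma_i\}$ for $s\ge0$. Then $y(s)<s$ exactly when $\ell_i(s)>x(s)$. On that set $f_i=\mu_q$, so $\dot x>0$. Hence $y$ is strictly increasing. Let $\tau_q=y^{-1}$, extended by $0$ before $y(0)$, and let $F_i(t)=\int_0^{\tau_q(t)}f_i$. Then (H3) gives both (2) and the equilibrium condition.

By Theorem 3.1, another equilibrium with the same $c$ has the same functions $\tau_q$. For these functions, (2) and the equilibrium conditions read exactly as (H1)–(H3). ∎

**Lemma 4.4.** *For every $c$, (H1)–(H3) have a solution with $O(n^3)$ pieces. On each piece, the rates and the relative order of $x,\ell_1,\dots,\ell_n,t,0$ are constant. The slopes of $x$ have bit length polynomial in that of $(\mu,\gamma)$. For rational $c$, the solution can be computed in polynomial time.*

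*Proof.* Cut the time axis at the $O(n^2)$ crossings of the lines $\ell_1,\dots,\ell_n,t,0$. Between cuts, the order of the lines and the values $d_q$ are constant. Before the first cut, take $x=0$ and all rates zero.

Suppose $x$ has been built up to time $t$, and consider continuing it with slope $v$. Call the line $t$ and the lines of the classes with route $(0)$ *obstacles*. We need $v\ge\sigma$, where $\sigma$ is the largest slope of an obstacle through $(t,x(t))$. If there is no such obstacle, $\sigma=-\infty$.

Just after $t$, the values of $u+\sum_if_i$ allowed by the other conditions form an interval $\mathcal J(v)$, which is the sum of the following contributions.

- A satellite contributes $d_q$, $[0,d_q]$ or $0$, according as $g_q$ is above, on or below the continuation.
- If $v=\sigma$, the obstacles contribute $[0,\infty)$.

The graph of $\mathcal J$ is a nonnegative, nonincreasing staircase with its vertical parts filled in. So exactly one $v$ satisfies $\mu_0v\in\mathcal J(v)$. This $v$ is either the slope of one of the lines or a sum of values $d_q/\mu_0$. Choose rates with total $\mu_0v$ greedily. Continue until $x$ meets another of the lines $\ell_i,t$ or reaches the next cut.

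Between two cuts, the slope of $x$ is constant in each region between adjacent lines. So once $x$ moves away from a line, it cannot return to it before the next cut. If $x$ follows a line, it does so until the next cut. This gives $O(n)$ pieces between cuts. After the last cut, $\ell_i<t\le x$, so all $f_i$ vanish and $x$ eventually equals $t$.

For rational $c$, each breakpoint is an affine function of the previous one, with coefficients of polynomial bit length. So all numbers have polynomial bit length. ∎

**Lemma 4.5.** *The vector $c^*$ is rational, and its bit length is bounded by a fixed polynomial in that of the input.*

*Proof.* Apply Lemma 4.4 to $c^*$, obtaining breakpoints $t_0<\dots<t_P$ and slopes $v_k$. By Lemma 4.3, an EAP with the given sizes satisfies (H1)–(H3) with this $x$.

Keep the slopes and the order pattern fixed. Treat as unknowns the vector $c$, the times $t_k$, the values $x_k=x(t_k)$, and the integrals of $f_i$ and $u$ over each piece. Impose the following constraints:

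- $t_k\le t_{k+1}$ and $x_{k+1}-x_k=v_k(t_{k+1}-t_k)$;
- the order pattern of each piece at both of its ends, with strict inequalities made weak;
- $x_0=0\ge\max(t_0,\max_i\ell_i(t_0))$ and $x_P=t_P\ge\max_i\ell_i(t_P)$;
- the rate constraints that (H1)–(H3) prescribe for this pattern, including nonnegativity, integrated over each piece;
- total mass $\Lambda_i$ for each class.

This is a feasible linear system of polynomial size. Turning a strict inequality of the pattern into an equality only enlarges the set of allowed rates. So every solution, with constant rates on each piece, solves (H1)–(H3) with sizes $\Lambda$. By Theorem 3.2 it has $c=c^*$. A feasible rational linear system has a solution of polynomial bit length. ∎

**Proof of Theorem 4.1.** We use the equivalence of separation and optimization [11, Theorem 6.4.9]. Suppose a polyhedron can be described by inequalities of known bounded bit length. Suppose also that an oracle decides whether a rational point belongs to it, and otherwise returns a strictly separating vector. Then a linear function can be optimized over the polyhedron in oracle-polynomial time. Full dimension is not required.

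By Lemma 4.5, this applies to the polyhedron $\{c^*\}$ once we supply the oracle. Given a rational $c$, compute the solution of Lemma 4.4, and let $\Lambda^c$ be its sizes. Test by linear programming whether constant rates on the same pieces can satisfy (H1)–(H3) with the same $x$ and with sizes $\Lambda$. By Lemma 4.3 and Theorem 3.2, and by averaging rates over pieces, this succeeds exactly when $c=c^*$. In that case it also yields the EAP.

If $c\ne c^*$, we claim that
$$\sum_iw_i(\Lambda_i^c-\Lambda_i)(c_i-c_i^*)>0. \tag{11}$$
The sum is nonnegative by Theorem 3.1. If it were zero, the two equilibria would have the same cost functions. Then $c_i\le\min C_i=c_i^*$, with equality whenever $\Lambda_i^c>0$. So the sum would equal $\sum_{i:\Lambda_i^c=0}w_i\Lambda_i(c_i^*-c_i)$, which vanishes only for $c=c^*$.

Hence the vector $\big(w_i(\Lambda_i^c-\Lambda_i)\big)_i$ strictly separates $c$ from $c^*$. ∎

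**Proof of Proposition 4.2.** Give class $j$ the route $(0,j)$, and take $\gamma_j=\frac12$, $\mu_j=1$ and $\mu_0=n+1$. Let $c_1>\dots>c_n$ all be close to $1$.

In the construction of Lemma 4.4, the classes start in this order, at times near $-2$. After $j$ classes have started, $x$ has slope $j/(2\mu_0)<\frac12$ until it meets $t$. So class $j$ starts when $\ell_j$ is at height
$$e_j=\sum_{l<j}\frac{l}{\mu_0-l}\,(c_l-c_{l+1}).$$
It stops when $\ell_j$ meets $t$, at height $2c_j$. Hence $\Lambda_j=2c_j-e_j$.

This linear map is triangular, with distinct positive diagonal entries $2+(j-1)/(\mu_0-j+1)$. It is invertible, and its diagonal identifies the ordering of the costs. The $n!$ orderings therefore give $n!$ different inverse maps, each valid on an open set. ∎

## 5 Three-Stage Systems

A network with a common entrance and routes of length at most two satisfies (B1). Its equilibrium costs are therefore unique for all parameters. One more stage changes this.

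**Theorem 5.1.** *There is a network whose routes are paths of at most three queues from the root of a tree, and which, for suitable positive sizes, has a continuum of EAPs with pairwise different cost vectors.*

We first find a nonzero solution $z$ of a linear system. We then build a network in which this system says that changing the costs in the direction $z$ changes no class size.

For a sequence $z_0,\dots,z_J$ and indices $k<m<l$, define
$$h_j^{(k,m,l)}(z)=\begin{cases}\frac1{12}(z_l-z_k)&\text{if }k\le j<m,\\[2pt] \frac14(z_l-z_k)&\text{if }m\le j<l,\\[2pt] 0&\text{otherwise.}\end{cases}$$

**Lemma 5.2.** *There are a nonzero sequence $z$ with $z_0=z_J=0$, indices $2\le k_1<m_1<l_1<k_2<m_2<l_2<J$, and numbers $\kappa_{kl}>0$ for $0\le k<l\le J$, such that*
$$z_j=\Phi_j(z):=\sum_{k\le j<l}\kappa_{kl}(z_l-z_k)+h_j(z)\qquad(0\le j<J), \tag{12}$$
*where $h=h^{(k_1,m_1,l_1)}+h^{(k_2,m_2,l_2)}$.*

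*Proof.* Let $K=100$. Let $z$ move by unit steps, monotonically between the successive values
$$0,\ -K,\ 2K,\ -1,\ K,\ -2K,\ 1,\ 0 .$$
Let $k_1,m_1,l_1,k_2,m_2,l_2$ be the six turning points. Put $z_{-1}=h_{-1}=0$, $\kappa_{lk}=\kappa_{kl}$ and
$$\nu_j=(h_j-h_{j-1})-(z_j-z_{j-1})\qquad(0\le j\le J).$$
Then $\sum_j\nu_j=0$. Taking differences, (12) is equivalent to $\nu_j=\sum_{k\ne j}\kappa_{jk}(z_j-z_k)$ for all $j$.

Draw an arc $j\to k$ whenever $z_j>z_k$. We need a flow that is positive on every arc and has net outflow $\nu_j$ at $j$. Pairs with equal $z$ may be given $\kappa=1$.

By Gale's theorem [9], a nonnegative flow exists if and only if $\nu(S)\ge0$ for every set $S$ with no entering arc. If the inequality is strict for every nonempty proper such $S$, we may first put a small amount on every arc. That gives a positive flow.

Such a set $S$ contains the unique maximum of $z$ and omits the unique minimum. List the six turning points by decreasing $z$. Their contributions to $h_j-h_{j-1}$ are $(K-1)/12$ times
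$$2,\ -1,\ 3,\ -3,\ 1,\ -2 .$$
The set $S$ contains a nonempty proper initial part of this list. So these terms contribute at least $(K-1)/12>6$ to $\nu(S)$.

Let $\zeta$ be the least value of $z$ on $S$. The sum $\sum_{j\in S}(z_j-z_{j-1})$ is at most the number of up-steps ending at level $\zeta$ or higher, minus the number of down-steps ending at level $\zeta+1$ or higher. The walk is closed, so this difference is the number of up-steps ending at $\zeta$ or $\zeta+1$. There are three ascents, so this number is at most $6$. Hence $\nu(S)>0$. ∎

**Proof of Theorem 5.1.** We specify a class by its route, its line $c_i+\gamma_it$ and its arrival rate. These determine its size. Let $g_q$ be the maximum of the lines of the classes whose routes end at $q$.

The root has rate $1$ and will have departure time $x=\max(0,t,g_0)$. Any other queue $q$, reached at time $h(t)$, will have departure time $\max(h,g_q)$. Each class will arrive only while its line equals its departure time. By (2), this is an equilibrium provided that the total arrival rate of the classes using $q$ is at most $\mu_q$ times the slope of the departure time from $q$, with equality where the wait at $q$ is positive.

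***The root.*** For a small $\varepsilon>0$, put
$$\sigma_0=\tfrac14,\qquad\sigma_j=\tfrac14+\varepsilon+\varepsilon^2(6^j-6)\quad(1\le j\le J).$$
There are $J+1$ classes with route $(0)$, whose lines $\ell_j$ have slopes $\sigma_j$. The convex function $x$ equals $0$, then $\ell_0,\dots,\ell_J$ on consecutive *segments*, and finally $t$. Let $\vartheta_j$ be the corner between segments $j$ and $j+1$. The lengths of segments $0,\dots,J-1$ can be chosen freely, because we can start early enough that all these corners occur before time zero.

We attach three kinds of branches.

***Links.*** For each pair with $l\ge k+2$, attach to the root a queue with one class. Its line crosses $x$ inside segments $k$ and $l$. By convexity, it is above $x$ exactly between the crossings. Choose the service rate so that the class arrives there at rate $\kappa_{kl}(\sigma_l-\sigma_k)$.

***Carriers.*** Given rates $0<R_0\le\dots\le R_{J-1}<\frac32R_0$, a carrier is a terminal queue of rate $2R_0$ with one class for each distinct $R_j$. Its function $g_q$ crosses $x$ inside segment $0$. It has slope $R_j/(2R_0)\in[\frac12,\frac34)$ at $\vartheta_j$, and changes slope only inside segments.

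For small $\varepsilon$, these slopes exceed all upstream slopes until $x$ reaches $t$. So the carrier is busy from its crossing until $g_q$ meets $t$. Its arrival rate at $\vartheta_j$ is $R_j$.

***Amplifiers.*** For each of the two triples $(k,m,l)$, attach to the root a queue $v$ of rate $\frac13$. Behind $v$, put a carrier with rates $\frac13\sigma_0,\frac13\sigma_1,\dots,\frac13\sigma_1$. These carriers give the only routes of length three. Add two classes with route $(0,v)$ and preferences
$$\gamma^-=\sigma_1+\tfrac14(\sigma_l-\sigma_k),\qquad\gamma^+=\sigma_1+\tfrac34(\sigma_l-\sigma_k).$$
The growth of $6^j$ gives $\sigma_k<\gamma^-<\gamma^+<\sigma_l$.

Place the corner of $g_v$ at a time inside segment $m$, high enough that $g_v>x$ on the closed segments $k+1,\dots,l-1$. Then make segments $k$ and $l$ long enough that $g_v$ crosses $x$ inside them. The two triples involve disjoint sets of segments, so these choices are compatible.

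Between the crossings, the two classes use the capacity of $v$ that the carrier leaves. Their rates are $\frac13(\gamma^\pm-\sigma_1)$, that is, first $\frac1{12}(\sigma_l-\sigma_k)$ and then $\frac14(\sigma_l-\sigma_k)$. Elsewhere the carrier's rate is at most $\frac13\dot x$, as required.

***Filling the root.*** Attach one more carrier directly to the root, with rates
$$R_j=\sigma_j-\Phi_j(\sigma)-\tfrac23\sigma_{\min(j,1)} .$$
Here $\Phi_j(\sigma)=\varepsilon\sum_{l>j}\kappa_{0l}+O(\varepsilon^2)$. So for small $\varepsilon$ the rates $R_j$ are increasing and close to $\frac1{12}$, as a carrier requires.

On segment $j$, the class with line $\ell_j$ arrives at rate $\sigma_j$ minus the total rate of the branches. By the choice of $R_j$, its rate just before $\vartheta_j$ is
$$\rho_j=\kappa_{j,j+1}(\sigma_{j+1}-\sigma_j)>0 .$$
Its rate at the start of the segment is $\rho_{j-1}+\sigma_j-\sigma_{j-1}>0$, or $\sigma_0$ if $j=0$.

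Put the ends of links near the left end of each segment. Put the starts of links, and the starts and steps of carriers, near the right end. Then, within each segment, all decreases of the total branch rate precede all increases. So the rate of the root class is positive throughout the segment. After segment $J$ only the carriers remain, and their total rate is below $1$. We have built an equilibrium with positive sizes.

***Perturbation.*** Replace $\ell_j$ by $\ell_j+\eta z_j$, and put $v_{kl}=(z_l-z_k)/(\sigma_l-\sigma_k)$. The translation of the plane by $\eta\,(-v_{kl},\,z_k-\sigma_kv_{kl})$ carries $\ell_k$ and $\ell_l$ to their new positions. Apply it to the lines of every link or amplifier whose end segments are $k$ and $l$. Leave the carriers fixed, which is consistent because $z_0=0$.

For small $|\eta|$, every crossing and step stays in its segment, and decreases still precede increases. So the same construction gives an equilibrium. The arrival profiles of link and amplifier classes are shifted earlier by $\eta v_{kl}$, and those of carrier classes are unchanged. All these classes keep their sizes.

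The total size of root classes $0,\dots,j$ is $x(\vartheta_j)$ minus the cumulative branch arrivals at $\vartheta_j$. The corner moves by $-\eta v_{j,j+1}$, and its height changes by $\eta(z_j-\sigma_jv_{j,j+1})$. Consider a branch stream that has rate $\varphi$ at the corner and is shifted earlier by $\eta v$. Its cumulative mass at the corner changes by $\eta\varphi(v-v_{j,j+1})$. So the total size changes by
$$\eta\Big(z_j-\rho_jv_{j,j+1}-\sum_{\text{streams}}\varphi\,v\Big)=\eta\big(z_j-\Phi_j(z)\big)=0 .$$
Since $z_J=0$, the end of segment $J$ does not move. So the last root class also keeps its size.

All sizes are therefore independent of $\eta$, while the cost of root class $j$ changes by $\eta z_j$. ∎

## 6 Conclusion

In balanced two-stage networks, the identity (10) gives unique waiting times and a convex set of equilibria without any enumeration of regimes. In hub systems it also gives an exact polynomial-time algorithm. The growth in the number of regimes anticipated in [4] does occur there, but it does not obstruct computation. With a common entrance, two is the largest route length for which costs are always unique.

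Several questions remain. We have not determined whether balance is necessary for uniqueness in two-stage networks, and our running time bound covers only hub systems. The example in Section 5 is large and uses specially chosen parameters, so it leaves open whether costs on deeper trees are unique for generic parameters. We also do not know whether customers reach the equilibrium by repeated play.

## Appendix

### A Proof of Lemma 2.2

Put $H=\sum_q\sum_i\Lambda_i/\mu_q$ and $K=\max_q\mu_q$. By (1), $t^+\le T_i(t)\le t^++H$. Choose $R$ with $\min(\gamma_i,1-\gamma_i)R>2H+1$ for all $i$. Let $\mathcal K$ be the set of profiles supported on $[-R,R]$ whose densities are at most $K$. This set is nonempty, convex and compact in the uniform norm.

By (1), $\tau$ depends continuously on the input of a queue. So does each class output, since it is $\mu$-Lipschitz and its composition with $\tau$ is the class input. On $\mathcal K$ the functions $\tau_q$ are uniformly Lipschitz. Hence $C_i$ depends continuously on $F\in\mathcal K$ in the uniform norm.

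Map $F$ to the set of $G\in\mathcal K$ that minimize $\sum_i\int C_i\,dG_i$. This correspondence has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem it has a fixed point $F$. So there are numbers $c_i$ such that, almost everywhere on $[-R,R]$, $\dot F_i=K$ where $C_i<c_i$ and $\dot F_i=0$ where $C_i>c_i$.

We have $c_i\le2H+1$. Otherwise $\dot F_i=K$ on $[0,H+1]$, which gives mass greater than $\Lambda_i$. So $\{C_i<c_i\}$ is an open subset of $(-R,R)$.

Suppose this set has a component $(t,t')$. Then (4) gives $T_i(t')-T_i(t)\ge t'-t$, which contradicts $C_i(t)=C_i(t')$. So the set is empty, and $(F,c)$ is an equilibrium. ∎

### B Proof of Theorem 2.3

Attach the service times at each queue to positions in its order of service. Consider blocks of consecutive positions among the first $\sum_iN_i$. Let $\Delta_N$ be the largest absolute difference, over queues $q$ and such blocks, between the scaled duration of a block and $1/(N\mu_q)$ times its length. Doob's maximal inequality gives $\mathbb E\Delta_N\to0$.

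**Tightness.** Arriving at time zero has bounded expected cost, while arriving at $t$ costs at least $\min(\gamma_i,1-\gamma_i)|t|$. So the chosen distributions have uniformly bounded first absolute moments. Given any subsequence, pass to a further one along which $F^N$ converges weakly to some $F$.

**The limit has no atoms.** Fix $\eta>0$ and a class $i$ customer $j$ with arrival time $t_j$. Let $k_j$ be the number of class $i$ customers ahead of her whose arrival times exceed $t_j-\eta$. Let $j'$ be the first of them, with $j'=j$ if $k_j=0$. On the same realization, move her arrival to $t_j-\eta$.

At her first queue, the customers now ahead of her form an initial part of the old order, and this part does not contain $j'$. She arrives no later than the old occupant of her new position. So she leaves no later than that occupant did, and hence no later than $j'$ did.

The same argument applies at her second queue, if she has one. Arrivals there before her new arrival time are unchanged, because other sources are unaffected by her move. Ties with other sources have probability zero.

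Before the move, she left the last queue $q$ of her route at least $k_j$ services after $j'$. So the move advances her departure by at least $k_j/(N\mu_q)-\Delta_N$. The equilibrium condition gives
$$\frac{\mathbb E k_j}{N\mu_q}\le\gamma_i\eta+\mathbb E\Delta_N+\varepsilon_N .$$
The sum $\sum_jk_j$ counts the unordered pairs of class $i$ customers whose arrival times differ by less than $\eta$. By independence,
$$(F_i^N\otimes F_i^N)\{|t-t'|<\eta\}\le2\mu_q\Lambda_i\eta+o(1).$$
The set is open, so its measure under $F_i\otimes F_i$ is at most $2\mu_q\Lambda_i\eta$. Letting $\eta\to0$ shows that $F_i$ is continuous. Hence $F^N\to F$ uniformly.

**Costs converge.** By Chebyshev's inequality, monotonicity and continuity of $F$, the scaled empirical arrival processes converge uniformly to $F$ in probability. They are bounded, so they also converge in $L^1$. A single deviation changes them by at most $1/N$.

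Suppose the scaled empirical input of a queue is uniformly within $\xi$ of a continuous function $A$. Let $t_{(1)}\le t_{(2)}\le\cdots$ be its arrival times. The customer in position $p$ leaves at
$$\max_{k\le p}\big\{t_{(k)}^++\text{duration of services }k,\dots,p\big\}.$$
Each $k/N$ is within $\xi$ of $A(t_{(k)})$. Comparing with the second form of (1), this departure time is within $O(\xi+\Delta_N+1/N)$ of $\tau(t_{(p)})$. For the lower bound, match each $u$ in (1) with the first arrival at or after $u$.

Fluid class outputs are Lipschitz, so the empirical class outputs are also uniformly close to them. The same estimate therefore applies at the second stage.

It follows that a class $i$ customer who arrives at $t$ departs within $\xi_N$ of $T_i(t)$, where $\mathbb E\xi_N\to0$. This holds uniformly over customers, arrival times and single deviations. So a customer who uses the distribution $G$ has expected cost $\int C_i\,dG+o(1)$, and she can obtain $\min C_i+o(1)$. Her equilibrium cost is therefore $\min C_i+o(1)$.

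Averaging over class $i$ gives $\int(C_i-\min C_i)\,dF_i^N\to0$. The integrand is continuous and nonnegative, so its integral against $F_i$ is zero. Hence $F$ is an EAP.

If the network is balanced, Theorem 3.2 shows that $\min C_i=c_i$ for every subsequential limit. This proves convergence of the costs. The same cost estimate shows that independent sampling from the normalized components of any EAP is an $\varepsilon_N$-equilibrium with $\varepsilon_N\to0$. ∎
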